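# ON THE STABILITY OF THE GUIGNARD CONSTRAINT QUALIFICATION FOR MATHEMATICAL PROGRAMS WITH VANISHING CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel and Kanzow proved that a mathematical program with vanishing constraints satisfies the Guignard constraint qualification (GCQ) under the linear independence condition MPVC-LICQ. We ask when GCQ persists at all nearby feasible points of all nearby problems. Our main result is an exact formula for the size of the $C^1$ perturbations needed to destroy GCQ, valid whenever the local equality constraints do not outnumber the variables. It shows that GCQ is stable under a condition strictly weaker than MPVC-LICQ. This condition is also necessary if there is a biactive index and the active constraints, with each biactive pair counted once, do not outnumber the variables. We further characterize the persistence of GCQ, with uniformly bounded multipliers, under constant shifts of the constraint functions. As an application, GCQ is shown to hold at every feasible point of the single-load stress-constrained truss problem without upper bounds on the cross sections.

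**Key Words:** Mathematical programs with vanishing constraints, Guignard constraint qualification, Stability, Radius theorem, P-matrices, Truss topology optimization

## 1 Introduction

The subject of this paper is the *mathematical program with vanishing constraints* (MPVC)

$$\begin{array}{ll} \min & f(x) \\ \text{s.t.} & g_i(x) \le 0 \quad (i = 1, \ldots, m), \\ & h_j(x) = 0 \quad (j = 1, \ldots, p), \\ & H_i(x) \ge 0,\ \ G_i(x) H_i(x) \le 0 \quad (i = 1, \ldots, l), \end{array} \tag{1}$$

with $C^1$ functions on $\mathbb R^n$. Achtziger and Kanzow [1] proposed it as a model for problems in topology optimization.

The Guignard constraint qualification (GCQ) guarantees that local minimizers of (1) are KKT points. Hoheisel and Kanzow [14] derived it from MPVC-LICQ (their Theorem 4.3) and, more generally, from MPVC-ACQ and a partial independence assumption (A2) (their Theorem 5.3). Their proofs compare the multipliers of two branches of the feasible set. Benko and Gfrerer refined this technique for general constraint systems, first with two convex cones [5] and then with any finite number [6]. Niederer et al. [15] recently extended the approach of [14] to blocks of vanishing constraints.

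These results give sufficient conditions at one point of one problem, and the final section of [14] points out that GCQ alone does not provide numerical stability. We therefore ask when GCQ survives perturbations of the point and of the data, and how large these may be. Results of the latter kind are called radius theorems. They exist for metric regularity [9], metric subregularity [8] and LICQ [13]. For ordinary nonlinear programs, GCQ has also been studied in generic parametric families [12]. We know of no radius theorem for GCQ.

Our results are the following.

* Theorem 5.2 gives the exact radius of GCQ under $C^1$ perturbations if there are at most $n$ local equality constraints. The gradients of chosen affine constraints, other than the biactive $G_i$, may be kept fixed, provided that the fixed equality gradients are independent.
* Corollary 5.4 replaces MPVC-LICQ by a strictly weaker condition, *one-pair LICQ*. It concludes GCQ, with unique and uniformly bounded multipliers, for all nearby problems. If there is a biactive index and at most $n$ constraints are active (each biactive pair counted once), the condition is also necessary for stability. Thus [14, Theorem 4.3] receives a weaker hypothesis, a stronger conclusion and, in this range, a converse.
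* Theorem 4.3 characterizes, at an arbitrary feasible point, the persistence of GCQ with uniformly bounded multipliers under constant shifts of $g,h,H,G$. The argument also recovers [14, Theorem 5.3], whose hypotheses do not imply GCQ even at neighboring points of the unperturbed problem.
* Theorem 6.1 establishes GCQ at every feasible point of the single-load truss problem without upper bounds on the cross sections. For truss problems, MPVC-LICQ and related conditions are known to fail in examples [17].

Section 2 sets up the perturbed problems. Sections 3 and 4 contain necessary and sufficient conditions for stability under shifts. The radius is computed in Section 5, trusses are treated in Section 6, and Section 7 contains some final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $M_j$ for row $j$ of a matrix $M$, and $M_S$ for the submatrix with rows in $S$. The same notation is used for vectors and maps.

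## 2 Preliminaries

Fix a feasible point $x^*$ of (1). As in [14], let $I_g:=\{i \mid g_i(x^*)=0\}$, and sort the indices $1,\dots,l$ into $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$ according to the signs of $(H_i(x^*),G_i(x^*))$. The indices in $I_{00}$ are called *biactive*.

We collect the functions that vanish at $x^*$ in a map $F:\mathbb R^n\to\mathbb R^R$. Its index set $R$, whose elements we call *rows*, consists of

* the set $\mathcal E$ of rows for $h_1,\dots,h_p$ and $-H_i$ $(i\in I_{0+})$;
* the set $\mathcal I$ of rows for $g_i$ $(i\in I_g)$, $G_i$ $(i\in I_{+0})$ and $-H_i$ $(i\in I_{0-})$;
* two rows $i^H,i^G$ for each $i\in I_{00}$, with $F_{i^H}:=-H_i$ and $F_{i^G}:=G_i$.

For $B\subseteq I_{00}$, put $B^H:=\{i^H\mid i\in B\}$ and $B^G:=\{i^G\mid i\in B\}$. We abbreviate

$$A:=F'(x^*),\qquad s:=|\mathcal E|+|\mathcal I|+|I_{00}|,\qquad V:=(\{0\}\times\mathbb R)\cup\mathbb R_-^2 .$$

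The functions not listed in $F$ keep their signs near $x^*$ under small perturbations. Locally, a perturbed MPVC is therefore described by a $C^1$ map $\tilde F:\mathbb R^n\to\mathbb R^R$ and has the feasible set

$$X(\tilde F):=\big\{x \mid \tilde F_{\mathcal E}(x)=0,\ \tilde F_{\mathcal I}(x)\le0,\ (\tilde F_{i^H}(x),\tilde F_{i^G}(x))\in V\ (i\in I_{00})\big\}.$$

For $x\in X(\tilde F)$, put $M:=\tilde F'(x)$ and

$$\begin{aligned}
W&:=\mathcal E\cup\{j\in\mathcal I\cup I_{00}^H\mid \tilde F_j(x)=0\}\cup\{i^G\mid \tilde F_{i^H}(x)<0=\tilde F_{i^G}(x)\},\\
W^=&:=\mathcal E\cup\{i^H\mid \tilde F_{i^G}(x)>0\},\\
\tilde I_{00}&:=\{i\in I_{00}\mid \tilde F_{i^H}(x)=\tilde F_{i^G}(x)=0\}.
\end{aligned}$$

Let $\mathcal T$ be the Bouligand tangent cone of $X(\tilde F)$ at $x$. By [14, Lemma 2.3 and Corollary 2.5], the linearized and MPVC-linearized cones are

$$\begin{aligned}
\mathcal L&=\{d\mid M_jd=0\ (j\in W^=),\ M_jd\le0\ (j\in W\setminus W^=)\},\\
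\mathcal L_{MPVC}&=\{d\in\mathcal L\mid (M_{i^H}d,M_{i^G}d)\in V\ (i\in\tilde I_{00})\},
\end{aligned}$$

and $\mathcal T\subseteq\mathcal L_{MPVC}\subseteq\mathcal L$.

Write $\mathcal C^*:=\{v\mid v^Td\ge0\ \forall d\in\mathcal C\}$ for the dual of a cone. *GCQ* means $\mathcal T^*=\mathcal L^*$, and *MPVC-ACQ* means $\mathcal T=\mathcal L_{MPVC}$. The cone $\mathcal L_{MPVC}$ is a finite union of polyhedral cones, so its convex hull is closed. Hence GCQ implies

$$\operatorname{conv}\mathcal L_{MPVC}=\mathcal L, \tag{2}$$

while (2) and MPVC-ACQ together imply GCQ.

By the Farkas lemma, $v\in\mathcal L^*$ if and only if $v$ has a *multiplier*, that is, a vector $\lambda\in\mathbb R^R$ with

$$v+M^T\lambda=0,\qquad \operatorname{supp}\lambda\subseteq W,\qquad \lambda_j\ge0\ \ (j\in W\setminus W^=).$$

For $v=\nabla f(x)$, these are the KKT conditions in the form [14, (16), (17)].

In this notation, *MPVC-LICQ* says that the rows of $A$ are linearly independent. Let $\beta^H$ be the set of $i\in\tilde I_{00}$ for which $M_{i^H}$ does not vanish identically on $\mathcal L$. Assumption *(A2)* of [14], for $\tilde F=F$ and $x=x^*$, requires for each $i\in\beta^H$ a vector $d$ with $A_{i^G}d<0$ and $A_jd=0$ for all $j\ne i^G$.

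We use two notions of stability. For the second, fix a set $R_0\subseteq R\setminus I_{00}^G$ of *exact* rows such that $F_j$ is affine for all $j\in R_0$, and put $R_1:=R\setminus R_0$. The basic case is $R_0=\emptyset$. A $C^1$ map $\tilde F$ is *admissible* if $\tilde F_j-F_j$ is constant for all $j\in R_0$.

**Definition 2.1**

*(a) GCQ holds* uniformly *at $x^*$ if there are $\delta,\kappa>0$ with the following property. Whenever $\|y\|<\delta$, $x\in X(F+y)$ and $\|x-x^*\|<\delta$, every $v\in\mathcal T^*$ has a multiplier with $\|\lambda\|\le\kappa\|v\|$.*

*(b) The* radius of GCQ, $\operatorname{rad}(x^*)$, *is the supremum of all $r\ge0$ for which there is a $\delta>0$ such that GCQ holds at $x\in X(\tilde F)$ whenever $\tilde F$ is admissible and*

$$\|x-x^*\|<\delta,\qquad \|\tilde F(x)-F(x)\|<\delta,\qquad \|\tilde F'(x)-F'(x)\|<r .$$

*GCQ is* stable *at $x^*$ if $\operatorname{rad}(x^*)>0$.*

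The radius does not change if the last two inequalities are required on all of $\mathbb R^n$. To see this, compose $\tilde F-F$ with a nonexpansive $C^1$ map that is the identity near $x$ and takes values in a small ball around $x$.

The active sets that can occur after a perturbation are described as follows.

**Definition 2.2**

*(a) A* selection *is a set $S$ with $\mathcal E\subseteq S\subseteq R$ that contains at most one of $i^H,i^G$ for each $i\in I_{00}$.*

*(b) A vector $\lambda\in\mathbb R^R$ is* signed *if it is supported in a selection and nonnegative on $\mathcal I\cup I_{00}^G$.*

*(c) A* pattern *is a pair $(S,B)$ of a selection $S$ and a set $B\subseteq I_{00}$ with $S\cap(B^H\cup B^G)=\emptyset$. A point $x\in X(\tilde F)$* realizes *it if $W=S\cup B^H$, $W^==\mathcal E\cup(S\cap I_{00}^H)$ and $\tilde I_{00}=B$.*

The signed vectors form a closed cone that contains all multipliers. We denote by $\Lambda(S,\emptyset)$ the set of signed vectors supported in $S$. For $B\ne\emptyset$, we put

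$$\Lambda(S,B):=\{\lambda\mid \operatorname{supp}\lambda\subseteq S\cup B^H\cup B^G,\ \lambda_j\ge0\ (j\in B^H\cup B^G)\}.$$

In this second case there is no sign restriction on $S$.

Prescribing an active set through the right-hand side is a familiar device in the study of Hoffman constants, cf. [16]. Here it takes the following form.

**Lemma 2.3** *For every $C^1$ map $\tilde F$, every point $x$ and every pattern $(S,B)$, there are arbitrarily small $y$ with $y_S=0$ such that $x$ is feasible for $\tilde F-\tilde F(x)+y$ and realizes $(S,B)$.*

**Proof.** Let $\varepsilon>0$. Put $y_j:=0$ on $S\cup B^H\cup B^G$. Put $y_{i^G}:=\varepsilon$ if $i^H\in S$, and $y_j:=-\varepsilon$ for all remaining rows. □

We also need Carathéodory's lemma in the form [2, Lemma 1]. Suppose that $v=\sum_j\lambda_jv_j$ and that the vectors $v_j$, $j\in J_0$, are independent. Then $v$ is a combination of independent vectors $v_j$, $j\in J_0\cup J$, in which the coefficients for $j\in J$ are nonzero and have the same signs as the $\lambda_j$.

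## 3 Necessary Conditions for Uniform Guignard CQ

We begin with a configuration of gradients that is incompatible with GCQ.

**Definition 3.1** *A pattern $(S,B)$ with $B\neq\emptyset$ is an* obstruction *for a matrix $M$ if*

*(O1) the restrictions of the rows $M_{i^H}$, $i\in B$, to $\ker M_S$ are nonzero and positive multiples of each other, and*

*(O2) the system $M_Sd=0$, $M_{i^H}d<0$, $M_{i^G}d\le0$ $(i\in B)$ has no solution.*

By Motzkin's theorem of the alternative, (O2) is equivalent to the existence of a vector $\lambda$ with

$$\lambda\in\Lambda(S,B),\qquad \lambda_{B^H}\ne0,\qquad M^T\lambda=0. \tag{3}$$

**Lemma 3.2** *If $x\in X(\tilde F)$ realizes an obstruction for $M=\tilde F'(x)$, then GCQ fails at $x$.*

**Proof.** Let $(S,B)$ be the obstruction. By (O1), some $d\in\ker M_S$ satisfies $M_{i^H}d<0$ for all $i\in B$. This vector lies in $\mathcal L$. If GCQ held, (2) would give $d=\sum_kd^k$ with $d^k\in\mathcal L_{MPVC}$.

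Since $M_Sd^k\le0$ for all $k$ and $M_Sd=0$, all $d^k$ lie in $\ker M_S$. Some $d^k$ satisfies $M_{i^H}d^k<0$ for one $i\in B$, hence for all $i\in B$ by (O1). The definition of $\mathcal L_{MPVC}$ then gives $M_{i^G}d^k\le0$ for all $i\in B$, contrary to (O2). □

In particular, the hypotheses of [14, Theorem 5.3] do not give GCQ in a neighborhood.

**Example 3.3** In $\mathbb R^4$, let

$$g_1=x_1,\qquad g_2=x_1+x_4(x_3-x_2),\qquad H_1=x_2,\qquad G_1=x_3,$$

and $x^*=0$. If $d\in\mathcal L_{MPVC}$ and $d_1<0$, then $td$ is feasible for small $t>0$. Since $\mathcal T$ is closed, MPVC-ACQ holds. The vector $(0,0,-1,0)^T$ verifies (A2).

For $t\ne0$, the feasible point $(0,0,0,t)^T$ realizes the pattern in which $B=\{1\}$ and $S$ consists of the rows of $g_1,g_2$. There, $\ker M_S=\{d\mid d_1=0,\ d_2=d_3\}$. The pattern is thus an obstruction, and GCQ fails.

We now state two conditions on a $C^1$ map $\tilde F$ at a point $\bar x$. Choose $\mathcal E_0\subseteq\mathcal E$ such that the rows of $\tilde F'_{\mathcal E_0}(\bar x)$ are a basis of the row space of $\tilde F'_{\mathcal E}(\bar x)$. For a selection $S$, write $S^0:=\mathcal E_0\cup(S\setminus\mathcal E)$.

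**(C1)** The rank of $\tilde F'_{\mathcal E}(x)$ is constant near $\bar x$. Moreover, if $S$ is a selection and $\tilde F'(\bar x)^T\lambda=0$ for a signed $\lambda\ne0$ supported in $S^0$, then the rows of $\tilde F'_{S^0}(x)$ are dependent for all $x$ near $\bar x$.

**(C2)** For all $x$ near $\bar x$, the matrix $\tilde F'(x)$ has no obstruction.

Condition (C1) is a version of the relaxed constant positive linear dependence condition of [2], which Xu and Ye [18] adapted to disjunctive systems, including MPVCs.

**Proposition 3.4** *If GCQ holds uniformly at $x^*$, then $F$ satisfies (C1) and (C2) at $x^*$.*

**Proof.** Since $F(x^*)=0$, Lemma 2.3 shows that every $x$ near $x^*$ realizes any given pattern after a small shift of $F$. Thus (C2) follows from Lemma 3.2.

For the pattern $(\mathcal E,\emptyset)$, the cone $\mathcal L^*\subseteq\mathcal T^*$ is the row space of $F'_{\mathcal E}(x)$. The multiplier bound shows that all nonzero singular values of $F'_{\mathcal E}(x)$ are at least $1/\kappa$. Singular values are continuous, so the rank is constant near $x^*$.

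Now let $S$ and $\lambda$ be as in (C1), and suppose that $F'_{S^0}(x^k)$ has independent rows along a sequence $x^k\to x^*$. Shift $F$ so that $x^k$ realizes $(S,\emptyset)$. Then $\lambda$ is a multiplier for $v^k:=-F'(x^k)^T\lambda$, and $v^k\to0$.

For large $k$, the rows of $F'_{\mathcal E_0}(x^k)$ span those of $F'_{\mathcal E}(x^k)$. Hence every multiplier for $v^k$ agrees with $\lambda$ on $S\setminus\mathcal E$. But $\lambda_{S\setminus\mathcal E}\ne0$, because $A_{\mathcal E_0}$ has independent rows. This contradicts the multiplier bound. □

## 4 Sufficient Conditions for Uniform Guignard CQ

In this section we prove the converse of Proposition 3.4. The first step is to show that obstructions are the only reason for (2) to fail. We do so by examining generators of $\mathcal L$. Generating sets of directions were used for a different constraint qualification by Gfrerer [11].

**Lemma 4.1** *Let $x\in X(\tilde F)$. If $M=\tilde F'(x)$ has no obstruction $(S,B)$ with $B\subseteq\beta^H$, then (2) holds.*

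**Proof.** The lineality space $N=\ker M_W$ of $\mathcal L$ is contained in $\mathcal L_{MPVC}$. The polyhedral cone $\mathcal L$ is the sum of $N$ and its faces of dimension $\dim N+1$. Let $C=N+\mathbb R_+r$ be such a face, and put

$$S:=\{j\in W\mid M_jr=0\},\qquad B:=\{i\in\tilde I_{00}\mid M_{i^H}r<0\}\subseteq\beta^H .$$

Then $\ker M_S=N+\mathbb Rr$. It suffices to find $d\in\mathcal L_{MPVC}$ with $C=N+\mathbb R_+d$.

If $B=\emptyset$, take $d=r$. Otherwise $(S,B)$ is a pattern satisfying (O1), so the system in (O2) has a solution $d$. This solution lies in $N+tr$ for some $t>0$. In particular, $M_{i^H}d=0$ for $i\in\tilde I_{00}\setminus B$, and therefore $d\in\mathcal L_{MPVC}$. □

Under (A2), no pattern with $B\subseteq\beta^H$ is an obstruction for $A$. Indeed, if (O1) holds, choose $d\in\ker A_S$ with $A_{B^H}d<0$. Adding large multiples of the vectors that (A2) provides for $i\in B$ solves the system in (O2). Thus Lemma 4.1 contains [14, Theorem 5.3].

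The second step concerns (C1). The proof of part (b) combines a standard penalization argument for quasinormal systems, cf. [4], with the constant rank argument of [3].

**Lemma 4.2** *Let $\tilde F$ satisfy (C1) at $\bar x$. Then there are $\kappa>0$ and a neighborhood $U$ of $\bar x$ such that, for all $y$ and all $x\in U\cap X(\tilde F+y)$,*

*(a) every $v\in\mathcal L^*$ has a multiplier with $\|\lambda\|\le\kappa\|v\|$;*

*(b) MPVC-ACQ holds at $x$.*

**Proof.** Choose $U$ open and so small that the rows in $\mathcal E_0$ remain a basis for those in $\mathcal E$. By (C1) and compactness of the set of signed unit vectors, we can choose $\kappa$ and shrink $U$ so that each selection $S$ has one of the following properties:

(i) the rows of $\tilde F'_{S^0}(x)$ are dependent for all $x\in U$;

(ii) $\|\lambda\|\le\kappa\|\tilde F'(x)^T\lambda\|$ for all $x\in U$ and all signed $\lambda$ supported in $S^0$.

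(a) By Carathéodory's lemma, $v$ has a multiplier supported in a set $S^0$ whose rows are independent at $x$. This excludes (i), so (ii) applies.

(b) Put $\Phi(z):=\tilde F(z)-\tilde F(x)$ and $M:=\Phi'(x)$. There is a product $D$ of cones of the types $\{0\}$, $\mathbb R_-$, $\mathbb R$ and $V$ such that a point $z$ near $x$ is feasible exactly when $\Phi(z)\in D$, and such that $\mathcal L_{MPVC}=\{d\mid Md\in D\}$. Inspection of the factors shows that a nearest point of $D$ to a given vector is obtained by setting some of its components to zero, and that the residual is signed.

Let $\theta(z):=\operatorname{dist}(\Phi(z),D)$. By the constant rank theorem, $Z:=\{z\mid\Phi_{\mathcal E}(z)=0\}$ is near $x$ a $C^1$ manifold with tangent spaces $\ker\Phi'_{\mathcal E_0}(z)$.

Take $d\in\mathcal L_{MPVC}$ and $t_k\downarrow0$. There are $z^k\in Z$ with $z^k=x+t_kd+o(t_k)$, and then $\theta(z^k)=o(t_k)$. Put $\varepsilon_k:=t_k+\sqrt{\theta(z^k)/t_k}$. Let $w^k$ minimize

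$$\theta(z)+\varepsilon_k\|z-z^k\|$$

over the intersection of $Z$ with a small closed ball around $x$. Then $\|w^k-z^k\|\le\theta(z^k)/\varepsilon_k=o(t_k)$. If $\theta(w^k)=0$ for infinitely many $k$, we obtain $d\in\mathcal T$, as required.

Suppose instead that $\theta(w^k)>0$ for all large $k$. Let $\xi^k\in D$ be nearest to $\Phi(w^k)$, and put

$$\lambda^k:=(\Phi(w^k)-\xi^k)/\theta(w^k).$$

The point $w^k$ is also a local minimizer of $\|\Phi(z)-\xi^k\|+\varepsilon_k\|z-z^k\|$ on $Z$. Hence $\Phi'(w^k)^T\lambda^k$ has distance at most $\varepsilon_k$ from the row space of $\Phi'_{\mathcal E_0}(w^k)$. Along a subsequence, $\lambda^k$ tends to a signed unit vector $\lambda$ with $\lambda_{\mathcal E}=0$ such that

$$M^T\lambda\in\operatorname{range}M_{\mathcal E_0}^T,\qquad \lambda_j\Phi_j(w^k)>0\quad(j\in\operatorname{supp}\lambda,\ k\text{ large}). \tag{4}$$

Among all nonzero signed vectors that vanish on $\mathcal E$ and satisfy (4), choose $\mu$ with minimal support $J$, and fix $j_0\in J$. The rows of $M$ in $\mathcal E_0\cup(J\setminus\{j_0\})$ are independent. Otherwise, a dependence among them could be used to annihilate a component of $\mu$ without changing $\mu_{j_0}$ or reversing a sign.

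The selection $S:=\mathcal E\cup J$ violates (ii), so it satisfies (i). Thus $\Phi_{S^0}$ has constant rank $|S^0|-1$ near $x$, and $\Phi_{j_0}$ is locally a $C^1$ function of the other components of $\Phi_{S^0}$. By the first relation in (4), the partial derivatives of this function at the origin are $-\mu_j/\mu_{j_0}$ for $j\in J\setminus\{j_0\}$. Since $w^k\in Z$, it follows that

$$\sum_{j\in J}\mu_j\Phi_j(w^k)=o\Big(\sum_{j\in J}|\Phi_j(w^k)|\Big).$$

This contradicts the strict inequalities in (4). □

We can now state the first of our two characterizations.

**Theorem 4.3** *Let $x^*$ be feasible for (1). Then GCQ holds uniformly at $x^*$ if and only if $F$ satisfies (C1) and (C2) at $x^*$.*

**Proof.** Necessity is Proposition 3.4. Conversely, let $x\in X(F+y)$ be close to $x^*$. Lemma 4.1 gives (2), and Lemma 4.2 (b) gives MPVC-ACQ. Hence $\mathcal T^*=\mathcal L^*$, and Lemma 4.2 (a) provides the bound. □

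## 5 The Radius of Guignard CQ

Conditions (C1) and (C2) involve a whole neighborhood of $x^*$. Once the gradients may be perturbed as well, stability depends only on the matrix $A$. The following patterns are the ones that matter.

**Definition 5.1** *A set $S\subseteq R$ is* free *if $|S|\le n$ and the rows of $A_{S\cap R_0}$ are independent. A pattern $(S,B)$ is a* test pattern *in each of the following cases:*

*(a) $B=\emptyset$ and $S$ is free;*

*(b) $B=\{i\}$ and $S\cup\{i^H\}$ is free;*

*(c) $|B|\ge2$, $B^H\subseteq R_0$, the sets $S\cup\{i^H\}$ are free for all $i\in B$, and the restrictions of the rows $A_{i^H}$, $i\in B$, to $\ker A_{S\cap R_0}$ are positive multiples of each other.*

Case (c) does not occur for $R_0=\emptyset$. It arises, for instance, when one variable switches several constraints on and off.

Let $\Lambda$ be the union of the cones $\Lambda(S,B)$ over all test patterns, and define

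$$\rho:=\inf\big\{\|A^T\lambda\| \;\big|\; \lambda\in\Lambda,\ \|\lambda_{R_1}\|=1\big\},\qquad \inf\emptyset:=\infty .$$

This brings us to our main result. The rank-one perturbation in its proof is the usual device in theorems of Eckart–Young type, cf. [9].

**Theorem 5.2** *Let $x^*$ be feasible for (1), and assume that $\mathcal E$ is free. Then*

$$\operatorname{rad}(x^*)=\rho .$$

*Moreover, if $\tilde F$ is admissible, then GCQ holds at every $x\in X(\tilde F)$ with $\|\tilde F'(x)-A\|<\rho$.*

**Proof.** Steps 1–3 prove the last assertion, which implies $\operatorname{rad}(x^*)\ge\rho$ by continuity of $F'$. Put $M:=\tilde F'(x)$, and note that $M_{R_0}=A_{R_0}$.

*Step 1. We have*

$$M^T\lambda\ne0\qquad\text{for all }\lambda\in\Lambda\setminus\{0\}. \tag{5}$$

Let $\lambda\in\Lambda(S,B)$ for a test pattern $(S,B)$. If $\lambda_{R_1}\ne0$, then

$$\|M^T\lambda\|\ge(\rho-\|M-A\|)\,\|\lambda_{R_1}\|>0.$$

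Suppose that $\lambda_{R_1}=0$ and $M^T\lambda=0$. Then $\lambda$ is a linear relation among the exact rows in $S\cup B^H$. In cases (a) and (b) these rows are independent, so $\lambda=0$. In case (c), restrict the relation to $\ker A_{S\cap R_0}$. There the rows $A_{i^H}$ are nonzero and positively proportional, and $\lambda_{B^H}\ge0$. Hence $\lambda_{B^H}=0$, and then $\lambda=0$.

*Step 2. The map $\tilde F$ satisfies (C1) at $x$.*

Since $(\mathcal E,\emptyset)$ is a test pattern, (5) shows that $M_{\mathcal E}$ has independent rows. This gives the constant rank and $\mathcal E_0=\mathcal E$.

If $M^T\lambda=0$ for a signed $\lambda\ne0$ supported in a selection $S$, then $S$ is not free, again by (5). So either $|S|>n$, or the exact rows in $S$, whose gradients are constant, are dependent. In both cases the rows of $\tilde F'_S$ are dependent everywhere.

*Step 3. The matrix $M$ has no obstruction.*

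By (3) and (5), no test pattern with $B\ne\emptyset$ satisfies (O2). Suppose that $(S,B)$ is an obstruction. Since $M_{\mathcal E}$ has independent rows, we can delete elements of $S\setminus\mathcal E$, without changing $\ker M_S$, until $M_S$ has independent rows.

By (O1), the rows in $S\cup\{i^H\}$ are then independent for each $i\in B$. Hence $|S|\le n-1$, and every $(S,\{i\})$ with $i\in B$ is a test pattern. It follows that $|B|\ge2$ and that there are vectors

$$d^i\in\ker M_S\quad\text{with}\quad M_{i^H}d^i<0,\ \ M_{i^G}d^i\le0\qquad(i\in B).$$

If $|S|=n-1$, then $\ker M_S$ is a line. By (O1), the $d^i$ are positive multiples of each other, so each of them solves the system in (O2). This is a contradiction.

If $|S|\le n-2$, take distinct $i,k\in B$. By (O1), there is a vector $\lambda$ supported in $S\cup\{i^H,k^H\}$ with

$$M^T\lambda=0,\qquad \lambda_{i^H}=1,\qquad\lambda_{k^H}<0 .$$

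Up to a factor, it is the only relation among these rows. If $S\cup\{i^H,k^H\}$ were free, then $(S\cup\{k^H\},\{i\})$ would be a test pattern, and $\lambda$ would contradict (5). Since this set has at most $n$ elements, its exact rows must be dependent. Uniqueness of the relation gives $\operatorname{supp}\lambda\subseteq R_0$.

Thus $i^H,k^H\in R_0$, and $A_{i^H}$ is a positive multiple of $A_{k^H}$ on $\ker A_{S\cap R_0}$. As $i$ and $k$ were arbitrary, $(S,B)$ is a test pattern of type (c). This again contradicts (O2).

By Steps 2 and 3 and Lemmas 4.1 and 4.2, both (2) and MPVC-ACQ hold at $x$. Hence GCQ holds.

*Step 4. We have $\operatorname{rad}(x^*)\le\rho$.*

Let $r>\rho$. Choose a test pattern $(S,B)$ and $\lambda\in\Lambda(S,B)$ with $\|\lambda_{R_1}\|=1$ and $\|A^T\lambda\|<r$. By continuity, we may assume that $\lambda$ is positive on $B^H\cup B^G$. Let $\bar\lambda$ equal $\lambda$ on $R_1$ and zero on $R_0$, and now put

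$$M:=A-\bar\lambda\,\lambda^TA .$$

Then

$$M_{R_0}=A_{R_0},\qquad M^T\lambda=0,\qquad\|M-A\|<r. \tag{6}$$

Suppose first that $B=\emptyset$. Define the admissible map

$$\tilde F(x):=M(x-x^*)+\|x-x^*\|^2\bar\lambda+y,$$

where $y$ is chosen by Lemma 2.3 so that $x^*$ realizes $(S,\emptyset)$. Every feasible $x$ near $x^*$ satisfies $\lambda_j\tilde F_j(x)\le0$ for all $j\in S$. Therefore

$$0\ge\lambda^T\tilde F(x)=\|x-x^*\|^2,$$

and $\mathcal T=\{0\}$ at $x^*$. On the other hand, $\operatorname{rank}M_S<|S|\le n$, so $\mathcal L\supseteq\ker M_S\ne\{0\}$. Thus GCQ fails.

Suppose next that $B\ne\emptyset$, and fix $i\in B$. Since $S\cup\{i^H\}$ is free, an arbitrarily small change of its nonexact rows makes all its rows independent. The row $i^G$ is not exact, does not belong to this set, and has $\lambda_{i^G}>0$. A correspondingly small change of this row therefore restores $M^T\lambda=0$.

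The resulting matrix, again called $M$, satisfies (6). It satisfies (O1) by this independence and Definition 5.1, and (O2) by (3). By Lemmas 2.3 and 3.2, GCQ fails at $x^*$ for an admissible map $\tilde F(x):=M(x-x^*)+y$.

In both cases $\tilde F(x^*)-F(x^*)=y$ is arbitrarily small and $\|\tilde F'(x^*)-A\|<r$. Hence no $r>\rho$ has the property in Definition 2.1 (b). □

For the next two corollaries we take $R_0=\emptyset$, so that all constraint functions may be perturbed. The theorem then leads to a condition of LICQ type.

**Definition 5.3** *Let $\Lambda_1$ be the closed cone of all $\lambda\in\mathbb R^R$ such that the products $\lambda_{i^H}\lambda_{i^G}$, $i\in I_{00}$, are nonnegative and at most one of them is positive.* One-pair LICQ *holds at $x^*$ if*

$$\rho_1:=\inf\{\|A^T\lambda\| \mid \lambda\in\Lambda_1,\ \|\lambda\|=1\}>0 .$$

In terms of the original functions, consider the relations

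$$\sum_{i\in I_g}\lambda_i\nabla g_i(x^*)+\sum_{j=1}^p\mu_j\nabla h_j(x^*)-\sum_{i\in I_{0+}\cup I_{00}\cup I_{0-}}\eta_i^H\nabla H_i(x^*)+\sum_{i\in I_{+0}\cup I_{00}}\eta_i^G\nabla G_i(x^*)=0 .$$

MPVC-LICQ forbids every nontrivial relation of this form. One-pair LICQ forbids only those in which all products $\eta_i^H\eta_i^G$, $i\in I_{00}$, vanish, except possibly for one positive product.

**Corollary 5.4** *Let $x^*$ be feasible for (1), and let $R_0=\emptyset$.*

*(a) If one-pair LICQ holds, then GCQ is stable at $x^*$ and $\operatorname{rad}(x^*)\ge\rho_1$. At every $x\in X(\tilde F)$ with $\|\tilde F'(x)-A\|<\rho_1$, each $v\in\mathcal T^*$ has exactly one multiplier, and*

$$\|\lambda\|\le\frac{\|v\|}{\rho_1-\|\tilde F'(x)-A\|}.$$

*(b) If $I_{00}\ne\emptyset$ and $s\le n$, then $\operatorname{rad}(x^*)=\rho_1$. In this case, GCQ is stable if and only if one-pair LICQ holds.*

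**Proof.** (a) Every vector supported in a selection belongs to $\Lambda_1$. In particular, $A_{\mathcal E}$ has independent rows, so $\mathcal E$ is free. Since $\Lambda\subseteq\Lambda_1$, we have $\rho\ge\rho_1$, and Theorem 5.2 gives GCQ. The set $W$ is a selection, so

$$\|\tilde F'(x)^T\lambda\|\ge(\rho_1-\|\tilde F'(x)-A\|)\,\|\lambda\|$$

for all $\lambda$ supported in $W$. This proves uniqueness and the bound.

(b) Every selection has at most $s$ elements and is therefore free. Given $\lambda\in\Lambda_1$, choose $i\in I_{00}$ such that the products of all other pairs vanish. After replacing $\lambda$ by $-\lambda$ if necessary, we have $\lambda_{i^H},\lambda_{i^G}\ge0$. Put $S:=\mathcal E\cup(\operatorname{supp}\lambda\setminus\{i^H,i^G\})$. Then $(S,\{i\})$ is a test pattern and $\lambda\in\Lambda(S,\{i\})$. Hence $\Lambda_1=\Lambda\cup(-\Lambda)$ and $\rho=\rho_1$. □

At a local minimizer, part (a) applies to $v=\nabla f(x)$. It therefore contains [14, Theorem 4.3 and Corollary 4.5].

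The gain in the hypothesis can be large. MPVC-LICQ requires $n\ge s+|I_{00}|$. Vectors in $\Lambda_1$ have at most $s+1$ nonzero components, so one-pair LICQ holds for almost all matrices $A$ as soon as $n\ge s+1$. (For almost all such matrices, GCQ at the single point $x^*$ can also be obtained from [6, Theorem 3].)

In the situation of part (b), stability forces the rows outside $I_{00}^G$ to be linearly independent. This differs from ordinary nonlinear programs, where the Mangasarian–Fromovitz condition suffices. The independence gives $\beta^H=I_{00}$, and then (A2) is equivalent to MPVC-LICQ. In this situation, therefore, every point covered by [14, Theorem 5.3] but not by [14, Theorem 4.3] has radius zero.

In the borderline case $s=n$, stability is a sign condition. Recall that a *P-matrix* is a square matrix whose principal minors are all positive.

**Corollary 5.5** *Let $R_0=\emptyset$, $I_{00}\ne\emptyset$ and $s=n$. Then GCQ is stable at $x^*$ if and only if the following two conditions hold:*

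*(a) the rows $A_j$, $j\in R\setminus I_{00}^G$, form a basis;*

*(b) the matrix $P=(P_{ik})_{i,k\in I_{00}}$, where $P_{ik}$ is the coefficient of $A_{k^H}$ in the expansion of $A_{i^G}$ in this basis, is a P-matrix.*

**Proof.** We apply Corollary 5.4 (b). One-pair LICQ implies (a), so assume (a). Each $\lambda\in\ker A^T$ is then determined by the arbitrary vector $\eta:=\lambda_{I_{00}^G}$, and

$$\lambda_{i^H}\lambda_{i^G}=-\eta_i(P^T\eta)_i .$$

If $P$, and hence $P^T$, is a P-matrix, then every $\eta\ne0$ has an index with $\eta_i(P^T\eta)_i>0$, see [10]. So one-pair LICQ holds.

Otherwise, choose a minimal set $J$ with $\det P_{JJ}\le0$. Pick $i\in J$ and put $J':=J\setminus\{i\}$. There is a vector $\eta$ supported in $J$ with $\eta_i=1$ and $(P^T\eta)_{J'}=0$. By the Schur complement formula,

$$(P^T\eta)_i=\det P_{JJ}/\det P_{J'J'}\le0,$$

where an empty determinant is $1$. The corresponding $\lambda\ne0$ lies in $\Lambda_1\cap\ker A^T$. □

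Recognizing P-matrices is co-NP-complete [7]. Taking $H(x)=x$ and $G(x)=-Px$, we see that deciding the stability of GCQ is co-NP-hard even for linear data. The next example is of this form.

**Example 5.6** Let $n\ge3$, let $e$ be the vector of ones, and put

$$P:=(n+1)I-ee^T,\qquad H(x):=x,\qquad G(x):=-Px,\qquad x^*:=0 .$$

Here $\beta^H=I_{00}=\{1,\dots,n\}$, and both MPVC-LICQ and (A2) fail. The matrix $P$ is positive definite with smallest eigenvalue $1$. By Corollary 5.5, GCQ is stable, and one-pair LICQ holds.

If the rows of $H$ are declared exact, the radius is $1$. Indeed, every $\lambda=(\eta^H,\eta^G)\in\Lambda$ with $\|\eta^G\|=1$ satisfies

$$\|A^T\lambda\|=\|\eta^H+P\eta^G\|\ge(\eta^G)^T(\eta^H+P\eta^G)\ge1,$$

with equality for $\eta^H=0$ and $\eta^G=e/\sqrt n$.

The linearized cones of the branches used in [14] are

$$\{d\ge0\mid (Pd)_i\ge0\ (i\in J),\ d_i=0\ (i\notin J)\},\qquad J\subseteq I_{00}.$$

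The $i$-th unit vector generates an extreme ray of $\mathcal L=\mathbb R^n_+$ and belongs only to the branch $J=\{i\}$. So $n$ branches are needed to generate $\mathcal L$. A comparison of two branches, as in [5, 14], cannot establish GCQ here even at $x^*$ itself.

## 6 Guignard CQ for Truss Problems

We turn to the truss problem with one load case, cf. [1]. The variables are $x=(a,u)$, with cross sections $a\in\mathbb R^l$ and displacements $u\in\mathbb R^q$. After absorbing lengths and material constants into the data $\gamma_i\in\mathbb R^q$ and $\bar\sigma_i>0$, the constraints are

$$K(a)u=b,\qquad b^Tu\le c,\qquad a_i\ge0,\qquad a_i\big((\gamma_i^Tu)^2-\bar\sigma_i^2\big)\le0\quad(i=1,\dots,l), \tag{7}$$

where $K(a):=\sum_ia_i\gamma_i\gamma_i^T$ and $b$ is the load. Thus $H_i=a_i$ and $G_i=(\gamma_i^Tu)^2-\bar\sigma_i^2$. We impose no upper bounds on $a$.

Assumption (A2) fails whenever $I_{00}\neq\emptyset$ and the vectors $\gamma_j$, $j\in I_{+0}$, span $\mathbb R^q$. In that case any biactive $a_i$ can be increased at fixed $u$ by adjusting the $a_j$, $j\in I_{+0}$, so that $\beta^H=I_{00}$. At the same time, $\nabla G_i$ is a combination of the $\nabla G_j$, $j\in I_{+0}$. Nevertheless, we have the following result.

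**Theorem 6.1** *Let $x^*=(a,u)$ be any feasible point of (7).*

*(a) GCQ holds at $x^*$. In particular, every local minimizer of a $C^1$ function subject to (7) is a KKT point.*

*(b) If $K(a)$ is nonsingular, then GCQ holds uniformly at $x^*$.*

**Proof.** Write $K:=K(a)$ and $\sigma_i:=\gamma_i^Tu$. Consider a vector $\lambda$ with

$$A^T\lambda=0,\qquad\lambda_{i^H}\lambda_{i^G}\ge0\quad(i\in I_{00}). \tag{8}$$

Denote its components for $K(a)u-b$, $b^Tu-c$, $-H_i$ and $G_i$ by $w$, $\nu$, $\eta_i^H$ and $\eta_i^G$, with the value zero for functions that do not occur in $F$. Then

$$\sigma_i\gamma_i^Tw=\eta_i^H\quad(i=1,\dots,l),\qquad Kw+\nu b+2\sum_i\eta_i^G\sigma_i\gamma_i=0 . \tag{9}$$

Since $b=\sum_ia_i\sigma_i\gamma_i$, we get $b^Tw=\sum_ia_i\eta_i^H=0$. Multiplying the last equation in (9) by $w^T$ therefore gives

$$w^TKw+2\sum_{i\in I_{00}}\eta_i^H\eta_i^G=0 .$$

As $K$ is positive semidefinite, (8) implies

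$$Kw=0. \tag{10}$$

(a) Suppose that $(S,B)$ is an obstruction for $A$, and take $\lambda$ from (3). It satisfies (8). By (9) and (10), it remains in $\ker A^T$ when $\nu$ and $\eta^G$ are replaced by zero. Hence $\sum_{i\in B}\eta_i^HA_{i^H}$ vanishes on $\ker A_S$. Its coefficients are nonnegative and not all zero, which contradicts (O1). So $A$ has no obstruction, and Lemma 4.1 gives (2).

It now suffices to write each $d=(\dot a,\dot u)\in\mathcal L_{MPVC}$ as a sum of two tangent vectors. Let $J:=\{i\mid\sigma_i=0\}$, and note that $G_i(x^*)<0$ for $i\in J$. Let $d'$ have the components $\dot a_i$ for $i\in J$ and zeros elsewhere. Then $x^*+td'$ is feasible for small $t\ge0$, so $d'\in\mathcal T$.

The vector $d-d'$ is the initial velocity of the curve

$$u(t):=u+t\dot u,\qquad a_i(t):=a_i\ \ (i\in J),\qquad a_i(t):=a_i+\frac{t\,\dot a_i\sigma_i}{\gamma_i^Tu(t)}\ \ (i\notin J).$$

By the linearized equilibrium equation,

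$$K(a(t))u(t)=b+t\Big(K\dot u+\sum_i\dot a_i\sigma_i\gamma_i\Big)=b .$$

For small $t>0$, the linear constraint $b^Tu(t)\le c$ holds as well. If $i\notin J$ and $a_i=0$, then $a_i(t)$ has the sign of $\dot a_i$. So it is nonnegative, and it is zero for $i\in I_{0+}$. Finally, if $a_i(t)>0$ and $G_i(x^*)=0$, then $d\in\mathcal L_{MPVC}$ gives $\sigma_i\gamma_i^T\dot u\le0$, and hence $|\gamma_i^Tu(t)|\le\bar\sigma_i$. The curve is thus feasible, and $d-d'\in\mathcal T$.

(b) Let $Q\subseteq R$ be the set of rows that belong to a function $G_i$ or to $b^Tu-c$. For $j\in Q$ and $x$ near $x^*$, the row $F_j'(x)$ is a positive multiple of $A_j$. Since $K$ is nonsingular, (9) and (10) show that every solution of (8) has $w=0$ and $\eta^H=0$, and is therefore supported in $Q$.

Consequently, $A_{\mathcal E}$ has independent rows. Moreover, the rows in the support of any nonzero signed vector in $\ker A^T$ remain dependent near $x^*$. This proves (C1).

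Suppose that (C2) fails. By (3), there are $x^k\to x^*$ and vectors $\lambda^k$, not supported in $Q$, with $F'(x^k)^T\lambda^k=0$ and $\lambda^k_{i^H}\lambda^k_{i^G}\ge0$ for all $i\in I_{00}$. Apply Carathéodory's lemma to the part $\lambda^k_Q$. This preserves the stated properties and makes the rows of $F'(x^k)$, and hence of $A$, in $Q\cap\operatorname{supp}\lambda^k$ independent.

After normalizing and passing to a subsequence, this set is a fixed $Q'\subseteq Q$, and $\lambda^k\to\lambda\ne0$. The limit satisfies (8). It is therefore supported in $Q$, and thus in $Q'$. This contradicts the independence of the rows of $A_{Q'}$. Hence (C2) holds, and Theorem 4.3 completes the proof. □

## 7 Final Remarks

We have characterized two forms of stability of GCQ for MPVCs. Under constant shifts, GCQ with uniformly bounded multipliers is equivalent to (C1) and (C2). Under $C^1$ perturbations, and for free $\mathcal E$, its radius is given by a formula in the gradients at $x^*$. When all constraints may be perturbed, $I_{00}\ne\emptyset$ and $s\le n$, the exact condition for stability is one-pair LICQ.

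These conditions concern stability, and they are not necessary for GCQ at a single point, as Example 3.3 shows. We have not characterized stability under shifts without a bound on the multipliers. Also, the proof of Theorem 6.1 relies on the identity leading to (10), and it covers neither several load cases nor active upper bounds on the cross sections. For such problems, Theorems 4.3 and 5.2 give criteria that must be checked at the design in question.
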